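\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\DeclareMathOperator{\Exp}{Exp}

\begin{document}

\title{All eggs in one basket: a shorter proof of a correlation inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Dubey, Sahi and Wang used independent coin tosses to define a convolution of
real functions on the subsets of a finite set, and showed that it preserves the
class of increasing functions. We give a shorter, self-contained proof of their
theorem, for coins of arbitrary bias and functions of arbitrary sign. One of
the two functions is split into a part that ignores a given element and a part
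that needs it. Pooling the tosses for that element has no effect on average on
the first part, and cannot hurt the second in any outcome. No probability has
to be computed.

\bigskip

\textbf{Keywords:} Harris inequality, increasing functions, marginal
contribution, coupling.

\textbf{Mathematics Classification -- MSC2020:} 60E15, 91A10.

\textbf{Economics Classification -- JEL:} C60, C72.

\section*{Introduction}

\begin{quotation}
{\small ``Heads I win, tails you lose.'' --- English saying}
\end{quotation}

Suppose that two ventures depend on the same finite set $H$ of independent and
unreliable contributors, and that the reward is the product of their returns
$f$ and $g$. A contributor $h$ comes through with probability $p_h$. His two
contributions may be settled by two separate coin tosses, or pooled and settled
by one. Write $f\star g(S)$ for the expected reward when $S$ is the set of
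contributors who pool. The main theorem of Dubey, Sahi and Wang
\cite[Theorem 11]{DSW} says that if each return increases with the set of those
who come through, then $f\star g(S)$ increases with $S$.

The purpose of this note is to simplify the proof of that result, which appears
below as Theorem \ref{th:main}. Here is the idea. When one more contributor $h$
pools, let the second venture adopt the toss that $h$ made for the first. The
first return is what it would have been without $h$, plus the marginal
contribution of $h$. For the former summand it is immaterial which toss the
second venture uses. The latter summand is zero unless the adopted toss is
heads, and in that case the second venture can only gain by adopting it.

We begin by recalling two applications from \cite{DSW}, in Sections
\ref{sec:two} and \ref{sec:many}. The proof of the theorem, in Section
\ref{sec:proofs}, can be read without them.

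The theorem contains the inequality of Harris \cite{Harris} and Kleitman
\cite{Kleitman}, and has several close relatives. Kalai, Keller and Mossel
\cite[Lemma 1.9]{KKM} show, for fair coins, that noise decreases the correlation
of increasing functions. Gladkov \cite[Theorem 3.2]{Gladkov} extends the Harris
inequality for events to a pooled set chosen by a decision tree. Changing the
dependence at one element at a time is an old method, used for instance by
McDiarmid \cite{McDiarmid}, and we share it with \cite{DSW} and \cite{Gladkov}.
The marginal contribution is also a standard object. What we add is only the
splitting, which makes the one-element step immediate. We do not know of an
earlier proof of the theorem along these lines, although so elementary a device
may be folklore. The closest argument we know is the symmetrization behind
Chatterjee's covariance formula \cite{Chatterjee}; Remark \ref{rem:compare}
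makes the comparison.

\section{Example 1: Production with two inputs}
\label{sec:two}

A firm turns quantities $x,y$ of two goods into the output $x^\alpha y^\beta$,
where $\alpha,\beta>0$. Each supplier $h\in H$ sends it $x_h\ge0$ units of the
first good and $y_h\ge0$ units of the second. The suppliers in $S$ send one
parcel holding both goods, and the rest send one parcel for each good. Parcels
arrive independently, those of $h$ with probability $p_h$.

\medskip

\emph{Can the firm lose by enlarging $S$?}

\begin{proposition}[\cite{DSW}]
\label{prop:two}
Enlarging $S$ never lowers the expected output.
\end{proposition}

\begin{proof}
See Section \ref{pf:two}.
\end{proof}

\section{Example 2: Many inputs, and a game}
\label{sec:many}

Now let $K$ be a finite set of goods. Each supplier holds some of them and
partitions these into parcels, which arrive as before. Let $S_k$ be the set of
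suppliers from whom good $k$ is received. By a \emph{product payoff} we mean
$\prod_{k\in K}F_k(S_k)$, where each $F_k$ is non-negative and increasing.

\begin{proposition}[\cite{DSW}]
\label{prop:many}
Merging two parcels of one supplier never lowers the expectation of a product
payoff, even conditionally on the fates of all the other parcels. Hence, if
each supplier has a product payoff of his own, sending a single parcel is a
(weakly) dominant strategy for each of them.
\end{proposition}

\begin{proof}
See Section \ref{pf:many}.
\end{proof}

\section{Proofs}
\label{sec:proofs}

Let $H$ be a finite set. For each $h\in H$, toss twice a coin that shows heads
with probability $p_h\in[0,1]$, all tosses being independent. Let $A$ be the
set of elements whose first toss is heads, and $B$ the set of those whose
second toss is heads. For $S\subseteq H$ put
\[
B_S=(A\cap S)\cup(B\setminus S).
\]
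An element of $S$ enters both of $A,B_S$ or neither, on a single toss, while any
other element has a separate toss for each. Thus the law of $(A,B_S)$ is the
measure called $\mu_S$ in \cite{DSW}, and the definition given there reads as
follows.

\begin{definition}
The convolution of two real functions $f,g$ on the subsets of $H$ is
\[
f\star g(S)=\Exp\big[f(A)\,g(B_S)\big].
\]
\end{definition}

The word \emph{increasing} is meant weakly, with respect to inclusion. We write
$A\setminus h$ for $A\setminus\{h\}$.

\begin{theorem}[Dubey, Sahi and Wang]
\label{th:main}
For any two increasing real functions $f,g$ on the subsets of $H$, the function
$f\star g$ is increasing.
\end{theorem}

\begin{proof}
It is enough to compare $T$ with $S=T\cup\{h\}$, where $h\notin T$. The sets
$B_S$ and $B_T$ differ only in which of the two tosses for $h$ they use, and
$A\setminus h$ uses neither. So $(A\setminus h,B_S)$ and $(A\setminus h,B_T)$
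have the same law, and
\begin{equation}
\label{eq:ignores}
\Exp\big[f(A\setminus h)\,g(B_S)\big]=\Exp\big[f(A\setminus h)\,g(B_T)\big].
\end{equation}
Moreover, in every outcome,
\begin{equation}
\label{eq:needs}
\big[f(A)-f(A\setminus h)\big]\,g(B_S)\ \ge\ \big[f(A)-f(A\setminus h)\big]\,g(B_T):
\end{equation}
if $h\notin A$ the bracket is zero, and if $h\in A$ it is non-negative and
$B_S\supseteq B_T$. Adding the expectation of \eqref{eq:needs} to
\eqref{eq:ignores} gives $f\star g(S)\ge f\star g(T)$.
\end{proof}

Since $B_H=A$, while $B_\emptyset=B$ is an independent copy of $A$, comparing
$H$ with $\emptyset$ gives the Harris inequality.

\begin{corollary}
For increasing $f,g$ one has $\Exp[f(A)g(A)]\ge\Exp[f(A)]\,\Exp[g(A)]$.
\end{corollary}

\subsection{Proof of Proposition \ref{prop:two}}
\label{pf:two}

\begin{proof}
The expected output is $f\star g(S)$ for the increasing functions
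$f(X)=(\sum_{h\in X}x_h)^\alpha$ and $g(X)=(\sum_{h\in X}y_h)^\beta$, so
Theorem \ref{th:main} applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:many}}
\label{pf:many}

\begin{proof}
Let the two parcels belong to $h$, and fix the fates of all the others. Let $f$
be the product of the factors $F_k(S_k)$ over the goods in the first parcel,
and $g$ the product of all the remaining factors. Then $f$ depends only on the
fate of the first parcel, and $g$ only on that of the second. Both are
increasing, being products of non-negative increasing functions. Encoding loss
by $\emptyset$ and arrival by $\{h\}$, the expected payoff is
$f\star g(\emptyset)$ before the merger and $f\star g(\{h\})$ after it. So
Theorem \ref{th:main}, for the set $\{h\}$, gives the first claim. For the
second, average over the fixed fates and merge repeatedly until $h$ has one
parcel.
\end{proof}

\section{Remarks}

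\subsection{Comparison with Earlier Proofs}
\label{rem:compare}

After passing to $S=T\cup\{h\}$, the proof in \cite{DSW} takes three more steps.
It regroups the defining sums by the outcome on $H\setminus\{h\}$, using an
induced measure and two families of restricted functions. It evaluates, in a
separate lemma, the convolution on a one-element set as a polynomial in $p_h$.
Finally it factors the difference of the two values. The proof above has no
regrouping, evaluation or factorization, and $p_h$ never appears in it. It also
avoids the conditioning and nested cases of \cite{Gladkov}, and the
differentiation in \cite{KKM}. One could instead deduce the theorem from the
Harris inequality by conditioning, but that only moves the work into the proof
of that inequality.

The shortest alternative we know adapts the classical symmetrization proof of
Chebyshev's inequality for monotone functions, as in \cite{Chatterjee}. Let $A'$
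be $A$ with the second toss for $h$ used in place of the first. Exchanging the
two tosses for $h$ carries $(A,B_S)$ to $(A',B_T)$, and $(A,B_T)$ to $(A',B_S)$.
This gives a second expression for each of the two convolutions. Averaging and
factoring, one finds
\[
f\star g(S)-f\star g(T)
=\tfrac12\Exp\Big[\big(f(A)-f(A')\big)\big(g(B_S)-g(B_T)\big)\Big],
\]
and the two factors never have opposite signs. Our proof is a one-sided
counterpart, which deletes $h$ rather than tossing for it again. It uses one
equality in law instead of two, and compares the convolutions term by term as
they stand, without averaging or factoring. That argument is already short, and
the saving over it is correspondingly modest.

\subsection{Which Toss to Keep}

If $f$ is increasing and takes only the values $0$ and $1$, then at most one of
the summands $f(A\setminus h)$ and $f(A)-f(A\setminus h)$ is non-zero. The
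splitting then becomes a rule for pooling. Starting from $(A,B_T)$, decide the
membership of $h$ in both sets by a single toss:

\medskip

\emph{Keep the second toss if $f(A\setminus h)=1$, and the first toss
otherwise.}

\medskip

\noindent The choice depends only on the tosses for the other elements, so the
new pair has the law of $(A,B_S)$. Suppose that $f(A)=1$. If the second toss is
kept, then $f$ equals $1$ with or without $h$, and the second set is unchanged.
If the first toss is kept, then it must be heads, so the first set is unchanged
and the second can only grow. Thus, for every non-negative increasing $g$, the
rule never lowers the realized reward. For the success-or-failure payoffs in
the military and merger examples of \cite{DSW}, this proves the theorem by a
coupling in which every success remains a success. The rule requires no
knowledge of $g$ or of the probabilities $p_h$.

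\end{document}
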